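\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\Plain}{\mathcal{C}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{center}
{\LARGE\bf Universally Optimal Active Ranking by Counting Wins}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how to sort $n$ items into ordered tiers of sizes $n_1,\dots,n_L$ using adaptively chosen noisy comparisons. Top-$k$ selection and full ranking are special cases. We analyze one rule, which counts wins against random opponents and spends $\lfloor T/d\rfloor$ comparisons on the position at distance $d$ from the nearest tier boundary. It makes at most $\Lambda T$ comparisons, where $\Lambda\asymp\sum_a\log(1+n_a)$. We prove three results. (a) Its output stochastically dominates that of every adaptive procedure that plays $T$ games against random opponents, or equivalently makes $T$ pulls of a Bernoulli bandit. This holds with no error term, for every score vector, every $T$ and every monotone loss, even if the competitor is told the loss and the sorted scores. (b) If the comparison probabilities are bounded away from $0$ and $1$, a further constant factor suffices to compete with procedures that choose pairs freely, including those that know a correct Bradley--Terry--Luce or Thurstone model up to the labels of the items. (c) The factor $\Lambda$ is necessary, up to a universal constant, for all tier sizes. For a fixed budget, this answers the questions of Shah and Wainwright on allowed-set recovery with active comparisons and on its extension to orderings.
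\end{abstract}

\section{Introduction}

Someone who ranks items from noisy comparisons must decide what counts as a good answer. A shortlist might have to contain the best item, avoid all poor items, or share most of its members with the true top $k$. A full ranking might be judged by its inversions or by its largest displacement. It would be convenient if the method of collecting and using the data did not have to depend on this decision.

For passively collected comparisons, Shah and Wainwright~\cite{SW} gave a result of this kind. They described a requirement by a family of allowed $k$-sets that is closed under replacing an item by a better one. Under some conditions on the family, they showed that counting wins attains the minimax separation threshold up to a constant. They asked what happens to allowed-set recovery when the pairs are chosen actively, and whether the framework extends to partial or total orderings.

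Later work on active ranking and on the related bandit problems has mostly treated one criterion at a time. There are procedures and lower bounds for exact recovery~\cite{ABM,BWV,HSRW}, for Hamming error~\cite{HSiRW}, for tiers with a tolerance on the scores~\cite{KJSEN}, and for returning one good item~\cite{KJ,ZSSJ}. The bounds are expressed through gaps between scores. Gap formulas are hard to carry over to a general requirement, for which the best strategy may ignore most items, guess, or pool evidence that is inconclusive for every single item.

In this paper we compare procedures directly, without computing the risk of either. We construct a coupling under which a simple counting rule does at least as well as an arbitrary adaptive competitor on every sample path. The rule has the following properties.
\begin{itemize}
\item \emph{Simplicity.} It counts wins and fixes the tiers of items on a timetable set in advance. Its only inputs are the tier sizes and the budget.
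\item \emph{Universality.} With $\Lambda$ times as many games against random opponents, it matches or beats every competitor for all monotone losses, on every instance and at every finite budget. For top-$k$ selection, $\Lambda\le 2+2\log n$.
\item \emph{Robustness.} It uses no model. Yet on bounded parametric instances, a competitor that knows the model and chooses pairs freely saves at most a further constant factor.
\item \emph{Optimality.} No procedure has this universality with a factor of smaller order than $\Lambda$.
\end{itemize}

Section~\ref{SecBackground} sets up the problem and defines the rule. Section~\ref{SecResults} states the theorems and compares them with earlier work. The proofs are in Section~\ref{SecProofs}, and Section~\ref{SecDiscussion} describes what remains open.

\section{Background and problem formulation}
\label{SecBackground}

\subsection{Problem statement}

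There are $n\ge2$ items. Item $i$ beats item $j$ with probability $M_{ij}$, independently across comparisons, where $M_{ij}+M_{ji}=1$ and $M_{ii}=\frac12$. As in~\cite{SW}, items are ranked by their scores
\[
\tau_i=\frac1n\sum_{j=1}^nM_{ij}.
\]
Fix $L\ge2$ and positive integers $n_1,\dots,n_L$ with sum $n$. Put $k_\ell=n_1+\dots+n_\ell$ and $k_0=0$. We call $\ell\in[L-1]$ a \emph{cut}. A procedure chooses comparisons sequentially, possibly at random, and returns a \emph{tiering}: a map $\lambda:[n]\to[L]$ that sends $n_a$ items to tier $a$. Tier $1$ is the best. Top-$k$ selection has tier sizes $(k,n-k)$, and full ranking has $L=n$.

Let $\tau_{(1)}\ge\dots\ge\tau_{(n)}$ be the sorted scores and let $J=\{j\in[n-1]:\tau_{(j)}>\tau_{(j+1)}\}$. For $j\in J$, the set $\mathcal S_j^*$ of the $j$ best items is unambiguous. The \emph{profile} of a tiering is the array
\[
\Pi_\lambda(\ell,j)=\#\{i\in\mathcal S_j^*:\lambda(i)\le\ell\},\qquad \ell\in[L-1],\ j\in J.
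\]

\begin{definition}
A \emph{monotone loss} has the form $\psi(\Pi_\lambda)$, where $\psi\ge0$ is a coordinatewise nonincreasing function of arrays with entries in $\{0,\dots,n\}$. The function $\psi$ may depend on the sorted scores.
\end{definition}

It is enough to check monotonicity on profiles that occur, since $\psi$ can then be extended. For two tiers and distinct scores, the $\{0,1\}$-valued monotone losses are exactly the failure indicators of the monotonic set systems of~\cite{SW}. Other examples are the Hamming error and the shortfall in the total score of the selected set. For full rankings, the order on profiles is the Bruhat order, up to reversal~\cite{BB}. The monotone losses then include the Kendall distance, Spearman's footrule and the maximum displacement. Any nonnegative nondecreasing function of several monotone losses is also a monotone loss.

We write $\Risk(\A;M)$ for the expected loss of a procedure $\A$ when the items of $M$ are relabeled uniformly at random, as in~\cite{SJR,KJ}. This is at most the expected loss under the worst labeling. A competitor may be designed for the particular loss and the particular unlabeled instance.

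\subsection{Trials and comparison models}

A \emph{trial} of item $i$ compares it with an opponent drawn uniformly from $[n]$. A fair coin is tossed if $i$ draws itself. The trial is won with probability $\tau_i$, whatever the matrix. A \emph{trial-based} procedure chooses which item to try and sees only whether it wins. Such procedures are the same as algorithms for a Bernoulli bandit with means $\tau$, a reduction that underlies~\cite{HSRW,HSiRW}. We write their risk as $\Risk(\A;\tau)$, which makes sense for every $\tau\in[0,1]^n$.

An \emph{analytic link} is a real analytic function $\Phi:\mathbb R\to(0,1)$ with $\Phi'>0$ and $\Phi(x)+\Phi(-x)=1$. It defines the parametric matrices $M^w_{ij}=\Phi(w_i-w_j)$. The logistic link gives the Bradley--Terry--Luce (BTL) model, and the normal distribution function gives the Thurstone model. Only competitors will make use of these models.

\subsection{Boundary counting algorithm}

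Think of the positions $1,\dots,n$ as \emph{seats}. Seat $p$ belongs to tier $a$ if $k_{a-1}<p\le k_a$. Its distance from the nearest cut is
\[
d(p)=\min_{\ell\in[L-1]}\max\{k_\ell+1-p,\;p-k_\ell\}.
\]
A \emph{schedule} is a sequence of integers $c_1\ge\dots\ge c_n\ge0$. \emph{Boundary counting} with schedule $c$, denoted by $\B_c$, starts with all items unseated and all seats open. It draws a uniformly random priority order for breaking ties. At each time $t=0,1,\dots,c_1$ it does the following.
\begin{enumerate}
\item Sort the unseated items by decreasing number of wins, and line them up with the open seats in increasing order. Give each open seat $p$ with $c_{d(p)}=t$ to the item lined up with it.
\item Give every item that is still unseated one more trial.
\end{enumerate}
Each item receives the tier of its seat. The rule uses $\sum_pc_{d(p)}$ trials. Its expected loss is the same under every labeling, and depends on $M$ only through the scores.

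The constant schedule $c_j=D$ gives plain counting with $D$ trials per item, denoted by $\Plain_D$. The schedule $c_j=\lfloor T/j\rfloor$ gives \emph{harmonic counting}, denoted by $\Harm_T$. For example, when selecting $3$ of $8$ items with $T=12$, the eight seats receive $4,6,12,12,6,4,3,2$ trials. In general $\Harm_T$ uses at most $\Lambda T$ trials, where
\begin{equation}
\label{EqLambda}
\Lambda=\sum_{p=1}^n\frac1{d(p)},\qquad \sum_{a=1}^LH_{n_a}\le\Lambda\le2\sum_{a=1}^LH_{n_a},
\end{equation}
and $H_m=1+\frac12+\dots+\frac1m$. Thus $\Lambda=H_k+H_{n-k}$ for top-$k$ selection, and $\Lambda=n$ for full ranking.

\section{Main results}
\label{SecResults}

We first treat trial-based competitors, then competitors that choose arbitrary pairs, and finally the converse.

\subsection{Exact domination of adaptive procedures}

A trial-based procedure \emph{obeys} the schedule $c$ if, on every run and for every $j$, its $j$th most tried item receives at most $c_j$ trials. It may choose its trials in any order and may return to any item.

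\begin{theorem}
\label{ThmMain}
Fix any tier sizes, any $\tau\in[0,1]^n$ and any monotone loss.
\begin{enumerate}
\item[(a)] Every trial-based procedure $\A$ that obeys a schedule $c$ satisfies
\[
\Risk(\B_c;\tau)\le\Risk(\A;\tau).
\]
\item[(b)] Every trial-based procedure $\A$ that makes at most $T$ trials satisfies
\[
\Risk(\Harm_T;\tau)\le\Risk(\A;\tau).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks.} First, the loss is arbitrary, so the theorem says that the whole profile of $\Harm_T$ stochastically dominates that of $\A$. No separation between scores is assumed. The budget may be smaller than $n$, and the failure probability may be close to one or exponentially small.

Second, every guarantee for a monotone loss that holds for some trial-based procedure with budget $T$ also holds for $\Harm_T$, with the same tolerance and the same failure probability.

Third, little adaptivity is needed. The schedule $c_j=\lfloor T/2^{\lfloor\log_2j\rfloor}\rfloor$ also dominates all procedures with $T$ trials. It uses at most $2\Lambda T$ trials in at most $1+\log_2n$ batches.

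\begin{corollary}
\label{CorBayes}
\begin{enumerate}
\item[(a)] For every exchangeable prior on $\tau$ and every monotone loss, the Bayes risk of $\Harm_T$ is at most that of the Bayes-optimal policy with $T$ trials.
\item[(b)] Theorem~\ref{ThmMain} and part (a) remain true if $\tau\in\mathbb R^n$, a trial of item $i$ returns an $N(\tau_i,1)$ variable, and sums replace numbers of wins.
\end{enumerate}
\end{corollary}

\paragraph{Detailed comparison to related work.}
The closest results in form are classical. When all populations are sampled equally, selection by the largest sufficient statistics is optimal for all monotone losses; see Bahadur and Goodman~\cite{BG}, Lehmann~\cite{Leh} and Eaton~\cite{Eat}. This corresponds to the constant schedule in Theorem~\ref{ThmMain}(a). Gupta and Miescke~\cite{GM} extended the principle to multistage elimination in log-concave exponential families, where the survivors of a stage are sampled equally and it is optimal to retain the leaders. Theorem~\ref{ThmMain} differs in two ways. The competitor need not work in stages, so it may study one item at length before deciding whether to look at another. Also, there may be middle tiers, so that placing an item early can be a mistake in either direction. A related optimality property of inspecting at the selection boundary appears in~\cite{Pivot}, for a model in which an inspection reveals a binary label exactly.

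The harmonic schedule comes from the Successive Rejects algorithm of Audibert, Bubeck and Munos~\cite{ABM}, and the dyadic schedule from Sequential Halving~\cite{KKS}. Successive Rejects is itself a boundary counting rule for tier sizes $(1,n-1)$. Theorem~\ref{ThmMain} shows that with $N$ pulls it dominates every algorithm with $(N-n)/(2H_n)$ pulls. The top-$k$ algorithm of~\cite{BWV} chooses between accepting and rejecting by looking at empirical gaps, whereas our timetable is fixed. For one selected arm, Zhao et al.~\cite{ZSSJ} bound the probability of an $\epsilon$-bad answer for all $\epsilon$ at once, and match the lower bounds of~\cite{KJ} up to logarithmic factors under conditions on the instance. Khair and Komiyama~\cite{KK} optimize the schedule for a worst-case normalized error exponent as the budget tends to infinity.

For pairwise comparisons, Heckel et al.~\cite{HSRW} determine the cost of certifying an exact tiering up to logarithmic factors. For Hamming error, Heckel et al.~\cite{HSiRW} match an upper bound at tolerance $3h$ with a lower bound at tolerance $h$, again up to logarithmic factors. Those papers require the procedure to stop with a confidence guarantee, which we do not. We know of no earlier optimality result for general allowed sets in the active setting.

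\subsection{Competitors that choose arbitrary pairs}

A general competitor also chooses opponents, and can exploit a model for the individual entries of $M$. On bounded instances this is worth only a constant factor.

\begin{theorem}
\label{ThmPairs}
For every analytic link $\Phi$ and every $B>0$, there is a constant $C=C(\Phi,B)$ with the following property. Let $w\in[-B,B]^n$, let $M$ be any matrix with the same scores as $M^w$, and let $\epsilon\in(0,1)$. Fix any tier sizes and any monotone loss.
\begin{enumerate}
\item[(a)] If $\A$ makes at most $T$ comparisons and $T'\ge C(T+\log(1/\epsilon))$, then
\[
\Risk(\Harm_{T'};M)\le(1+\epsilon)\,\Risk(\A;M^w).
\]
\item[(b)] If $\A$ uses each item in at most $D$ comparisons, the loss is at most $1$, and $D'\ge C(D+\log(n/\epsilon))$, then
\[
\Risk(\Plain_{D'};M)\le\Risk(\A;M^w)+\epsilon.
\]
\end{enumerate}
\end{theorem}

Part (a) extends to every monotone loss the finding of~\cite{HSRW} that parametric assumptions give at most logarithmic savings. Part (b) covers passive designs. In the design of~\cite{SW}, each pair is compared a $\mathrm{Binomial}(r,p)$ number of times, so with probability $1-\epsilon$ every item takes part in $O(npr+\log(n/\epsilon))$ comparisons. Plain counting with this order of trials per item is therefore as good as any estimator in that design, up to an additive $2\epsilon$. The conclusion holds instance by instance, for all monotone requirements on subsets, tiers or total orders.

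The theorem has a consequence in which no model appears. Let $\Risk^*_T(\tau)$ be the minimax risk with $T$ adaptive comparisons over all matrices whose score vector is a rearrangement of $\tau$.

\begin{corollary}
\label{CorFree}
For every $\beta\in(0,\frac12)$ there is a constant $C(\beta)$ such that the following holds. If all entries of $M$ lie in $[\beta,1-\beta]$ and $\tau$ is its score vector, then for all tier sizes, all monotone losses, all $T$ and all $\epsilon\in(0,1)$,
\[
\Risk(\Harm_{T'};M)\le(1+\epsilon)\,\Risk^*_T(\tau)\qquad\text{whenever }T'\ge C(\beta)\big(T+\log(1/\epsilon)\big).
\]
\end{corollary}

Some restriction on the entries is needed for any trial-based rule. If comparisons are noiseless and transitive, then $O(n\log n)$ of them sort the items. The two middle scores differ by only $1/n$, however, so finding the top half takes order $n^2$ trials.

\subsection{The price of universality}

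Our last theorem shows that the factor $\Lambda$ is needed even for BTL matrices and only $L-1$ losses. Let $\psi_\ell$ be the indicator that the first $\ell$ tiers do not consist of $k_\ell$ items with the largest scores.

\begin{theorem}
\label{ThmLower}
Fix any tier sizes. Suppose that for every $T$ there is a procedure $\A_T$, making at most $\kappa T$ comparisons of arbitrary pairs, such that
\[
\Risk(\A_T;M^w)\le2\,\Risk(\A;M^w)
\]
for every BTL matrix with $w\in[-1,1]^n$, every loss $\psi_\ell$, and every trial-based $\A$ with at most $T$ trials. Then $\kappa\ge\Lambda/1152$.
\end{theorem}

Together, Theorems~\ref{ThmMain} and~\ref{ThmLower} show that knowing neither the instance nor the requirement costs a factor of order exactly $\sum_a\log(1+n_a)$. The proof adapts the argument by which Carpentier and Locatelli~\cite{CL} obtained the factor $\log n$ for identifying the best arm.

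\section{Proofs}
\label{SecProofs}

\subsection{Proof of Theorem~\ref{ThmMain}}

If a procedure makes at most $T$ trials, its $j$th most tried item receives at most $\lfloor T/j\rfloor$ of them. So part (b) follows from part (a), which we now prove.

Condition on the internal randomness of $\A$ and on the priority order of $\B_c$, so that both procedures are deterministic. Fix $N\ge c_1$. Let $X\in\{0,1\}^{n\times N}$ be the table whose $i$th row lists the outcomes of the first $N$ potential trials of item $i$. Each procedure reads an initial part of each row. Let $h(t,s)$ be the number of rows whose first $t$ entries sum to $s$, and let $\mathcal X_h$ be the set of tables with a given array $h$. Because the labeling is uniformly random, the probability of a table depends only on the multiset of its row sums. Hence, \emph{given $h$, the table $X$ is uniform on $\mathcal X_h$}.

Among the $h(t,s)$ rows with sum $s$ at time $t<N$, the number whose next entry is a one equals
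\[
u(t,s)=\sum_{x>s}h(t+1,x)-\sum_{x>s}h(t,x).
\]
A \emph{stack} at $(t,s)$ is a binary string of length $h(t,s)$ with $u(t,s)$ ones. Let $\mathcal Z_h$ be the set of all ways to choose one stack for each $(t,s)$ with $t<N$. A \emph{dealing rule} builds a table from the stacks as follows. It repeatedly picks an incomplete row, as a function of $h$ and of the symbols dealt so far. If that row has $t$ entries with sum $s$, it appends the first unused symbol of the stack at $(t,s)$. This is a version of the stack representation of random walks~\cite{DF}.

\begin{lemma}
\label{LemDeal}
No dealing rule ever calls on an exhausted stack, and every dealing rule defines a bijection from $\mathcal Z_h$ to $\mathcal X_h$.
\end{lemma}

The main work is in the following deterministic statement.

\begin{lemma}
\label{LemCouple}
There are two dealing rules with the following property. For any stacks in $\mathcal Z_h$, let $X^B$ and $X^A$ be the tables they produce. Let $\lambda^B$ be the output of $\B_c$ on $X^B$, and let $\lambda^A$ be the output of $\A$ on $X^A$. Then, for every integer $x$ and every cut $\ell$,
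\[
\#\Big\{i:\sum_tX^B_{it}\ge x,\ \lambda^B(i)\le\ell\Big\}\ \ge\ \#\Big\{i:\sum_tX^A_{it}\ge x,\ \lambda^A(i)\le\ell\Big\}.
\]
\end{lemma}

Both lemmas are proved below. For a table and a tiering, define the \emph{empirical profile} $\widehat\Pi(\ell,j)$ as follows. If exactly $j$ rows have sum at least $x$ for some $x$, it is the number of those rows in tiers $1,\dots,\ell$. Otherwise it is zero.

Draw $h$ from its distribution, and then draw the stacks uniformly from $\mathcal Z_h$. By Lemma~\ref{LemDeal}, each of $X^B$ and $X^A$ has the law of $X$. The two tables share $h$, so Lemma~\ref{LemCouple} gives $\widehat\Pi^B\ge\widehat\Pi^A$ in every coordinate. Therefore
\[
\E\,\psi(\widehat\Pi^B)\le\E\,\psi(\widehat\Pi^A).
\]
Each side depends only on the law of one table, so it can be evaluated in the original model. There, by the law of large numbers, the empirical profile equals the true profile with probability tending to one as $N\to\infty$. Since $\psi$ is bounded, the two sides converge to $\Risk(\B_c;\tau)$ and $\Risk(\A;\tau)$. \qed

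\subsubsection{Proof of Lemma~\ref{LemDeal}}

We have $h(t+1,s)=u(t,s-1)+h(t,s)-u(t,s)$. By induction on $t$, at most $h(t,s)$ rows ever reach $(t,s)$, so no stack runs out. All $n$ rows reach every time $t$, so exactly $h(t,s)$ rows reach $(t,s)$. Thus the table lies in $\mathcal X_h$ and all symbols are used. Replaying the rule on the table recovers the stacks, so the map is injective. Counting tables one column at a time gives
\[
|\mathcal X_h|=\prod_{t,s}\binom{h(t,s)}{u(t,s)}=|\mathcal Z_h|,
\]
so it is a bijection. \qed

\subsubsection{Proof of Lemma~\ref{LemCouple}}

Call the rows of the two tables \emph{B-items} and \emph{A-items}. The \emph{count} of an item at time $t$ is the sum of its first $t$ entries, whether or not the procedure has read them. The items with count $s$ form \emph{class $s$}. Each class contains equally many items of the two kinds. An item is \emph{above} the integer $x$ if its count is at least $x$, and \emph{below} $x$ otherwise. All choices left open in what follows are settled by the item indices.

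\paragraph{The rule for $X^B$.}
Let $U^+(x)$ and $U^-(x)$ be the current numbers of unseated B-items above and below $x$. Let $K^+_\ell$ and $K^-_\ell$ be the current numbers of open seats in tiers $\le\ell$ and in tiers $>\ell$. Then
\begin{equation}
\label{EqSeats}
U^+(x)+U^-(x)=K_\ell^++K_\ell^-.
\end{equation}
The table is dealt one column at a time. At time $t$, first carry out the seating step of $\B_c$, and put
\[
e(s)=1+\#\{\ell\in[L-1]:K^+_\ell<U^+(s+1)\}.
\]
Arrange the B-items of class $s$ in a \emph{queue}: first the unseated items, then the seated items of tier $e(s)$, then the rest. Deal the stack at $(t,s)$ along this queue. This rule makes no reference to $\A$.

\paragraph{The rule for $X^A$.}
First run $\A$ to completion, dealing a symbol to row $i$ whenever it asks for a trial of $i$. Every A-item now has a tier and a number of trials. The remaining entries will be dealt one column at a time, in the order specified in Step~4 below.

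As we go through the times $t=0,1,\dots,N$, each A-item starts out \emph{live}, and \emph{retires} when $t$ reaches its number of trials. Let $V^+(x)$ and $V^-(x)$ be the current numbers of live items above and below $x$.

\paragraph{The invariants.}
Fix an integer $x$ and a cut $\ell$, which we usually omit from the notation. An item that has a tier is an \emph{upper error} if it is above $x$ with tier $>\ell$. It is a \emph{lower error} if it is below $x$ with tier $\le\ell$. Let $E_B^+,E_B^-$ count these errors among seated B-items, and let $E_A^+,E_A^-$ count them among retired A-items. Put $\sigma^\pm=E_A^\pm-E_B^\pm$.

Let $V_{\le\ell}$ and $V_{>\ell}$ count the live items with tier $\le\ell$ and with tier $>\ell$. The number of items above $x$, minus $k_\ell$, equals
\[
E_B^+-E_B^-+U^+-K^+\quad\text{in one table, and}\quad E_A^+-E_A^-+V^+-V_{\le\ell}\quad\text{in the other.}
\]
Equating these and using~\eqref{EqSeats}, we get
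\[
\sigma^+-\sigma^-=U^+-V^+-K^++V_{\le\ell},\qquad
\sigma^--\sigma^+=U^--V^--K^-+V_{>\ell}.
\]
Consider the two conditions
\[
(\mathrm C^+)\quad U^+-V^+\ge K^+,\qquad\qquad(\mathrm C^-)\quad U^--V^-\ge K^-.
\]
The identities above and~\eqref{EqSeats} give two facts:
\begin{gather}
(\mathrm C^+)\text{ implies }\sigma^+\ge\sigma^-,\quad\text{and}\quad(\mathrm C^-)\text{ implies }\sigma^-\ge\sigma^+;\label{EqTransfer}\\
\text{if some item is live, then }(\mathrm C^+)\text{ and }(\mathrm C^-)\text{ do not both hold.}\label{EqExclusive}
\end{gather}

A \emph{hosting} assigns to the live A-items distinct B-items of the same count, called their \emph{hosts}. The other B-items are \emph{free}. We maintain a hosting such that, for all $x$ and $\ell$:
\begin{enumerate}
\item[(I)] $\sigma^+\ge0$ and $\sigma^-\ge0$.
\item[(II)] If some seated host is an upper error, then $(\mathrm C^+)$ holds. If some seated host is a lower error, then $(\mathrm C^-)$ holds.
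\end{enumerate}
Informally, (I) says that $\B_c$ has committed to no more errors than $\A$. Invariant (II) handles an item that $\A$ is still examining after $\B_c$ has seated its host. It says that $\B_c$ then has enough unseated items on both sides of that host to compensate.

At the start no item is seated or retired, so both invariants hold for any hosting. Each time $t$ is processed in four steps, of which only the first two are needed at $t=N$. Put $q=\#\{j:c_j>t\}$.

\paragraph{Step 1: Retirement.}
Retire the A-items that have exactly $t$ trials, and free their hosts. The quantities $\sigma^\pm$ can only increase, the quantities $V^\pm$ can only decrease, and no host is added. So (I) and (II) persist. Since $\A$ obeys $c$, at most $q$ items remain live.

\paragraph{Step 2: Seating.}
The seats filled at time $t$ have $d(p)>q$, and all seats with $d(p)\le q$ remain open. Fill the seats one at a time. This does not change which item is lined up with which seat. Suppose that item $y$ takes seat $p$ in tier $a$. Fix $x$ and $\ell$, and assume that $y$ is above $x$. The other case follows by reversing the orders of counts, seats and tiers.

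If $a\le\ell$, then $y$ is not an error of either kind. Both $U^+$ and $K^+$ fall by one, and nothing else changes. So (I) and (II) persist.

Now let $a>\ell$. Then $a>1$ and $p-k_{a-1}\ge d(p)>q$. The $q$ seats $k_{a-1}+1,\dots,k_{a-1}+q$ are therefore open and precede $p$. So at least $K_\ell^++q$ unseated items are lined up ahead of $y$, and all of them are above $x$. Since $V^+\le q$, condition $(\mathrm C^+)$ holds after $y$ is seated. The value of $\sigma^-$ is unchanged, so~\eqref{EqTransfer} gives $\sigma^+\ge\sigma^-\ge0$. Finally, no lower error is created, $U^--V^-$ is unchanged, and $K^-$ decreases. So (II) persists as well.

\paragraph{Step 3: Changing hosts.}
Consider a class $s$ with $v$ live A-items and $m$ unseated B-items. The live items are exactly those that drew from the stack at $(t,s)$ during the run of $\A$, so they hold its first $v$ symbols. Let the new host of the item holding the $j$th symbol be the $j$th B-item in the queue. Every live item will then have the same next entry as its host.

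Only (II) depends on the hosting. If $v\le m$, all new hosts in the class are unseated, and there is nothing to check. Suppose that $v>m$. The old hosting had at least $v-m$ seated hosts in this class. We claim that each of them has tier $e(s)$. Let $a$ be the tier of one of them.

If $a>1$, this host is an upper error for $(x,\ell)=(s,a-1)$. By (II),
\[
U^+(s+1)=U^+(s)-m>U^+(s)-V^+(s)\ge K^+_{a-1}.
\]
If $a<L$, it is a lower error for $(x,\ell)=(s+1,a)$. By (II), $U^-(s+1)\ge K_a^-+v>K_a^-$, so~\eqref{EqSeats} gives $U^+(s+1)<K_a^+$. Since $K_\ell^+$ is nondecreasing in $\ell$, these inequalities show that $a=e(s)$.

The class therefore contains at least $v-m$ seated items of tier $e(s)$. By the definition of the queue, all new seated hosts have this tier. Each has the same count and tier as an old seated host, so (II) persists. Moreover, after this step,
\begin{equation}
\label{EqPure}
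\text{no class contains both a seated host and a free unseated item.}
\end{equation}

\paragraph{Step 4: Dealing the next column.}
Tier $a$ has at least $\min\{n_a,q\}$ open seats and at most $\min\{n_a,q\}$ live items. It thus has no more seated B-items than retired A-items. The free B-items and the retired A-items are equally numerous in every class. We can therefore give the free unseated items \emph{provisional} tiers so that these two collections have equally many members in each tier. Do so monotonically, so that a higher count never receives a worse provisional tier.

Let $F^+$ and $F^-$ count the upper and lower errors among the free B-items, with provisional tiers included. The two collections have the same tier sizes and the same number of members above $x$, so
\begin{equation}
\label{EqFree}
E_A^+-F^+=E_A^--F^-.
\end{equation}
By monotonicity, the provisional tiers do not produce both an upper and a lower error. Hence $F^+\le E_B^+$ or $F^-\le E_B^-$. Together with (I) and~\eqref{EqFree}, this gives
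\begin{equation}
\label{EqFreeDom}
F^+\le E_A^+\quad\text{and}\quad F^-\le E_A^-\qquad\text{for all }x,\ell.
\end{equation}

Within each class, sort the free B-items by tier, sort the retired A-items by tier, and pair them in this order. Deal the rest of the stack at $(t,s)$ to the retired A-items in the order in which their partners stand in the queue. Partners then receive the same symbol. The order of dealing is determined by the run of $\A$ and by the stacks at times before $t$, all of which have already been dealt into $X^A$. So this defines a valid dealing rule. Hosts receive the same symbols as their live items, so the hosting remains valid at time $t+1$. It remains to verify three claims at time $t+1$.

\emph{Inequality~\eqref{EqFreeDom} persists, with the same provisional tiers.} The pairs above $x+1$ at time $t+1$ are those that were above $x+1$ at time $t$, together with some pairs from class $x$. Because the pairing is sorted, the numbers
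\[
\ind{\text{tier of the A-item}>\ell}-\ind{\text{tier of the B-item}>\ell}
\]
are all nonnegative or all nonpositive within a class. The new value of $E_A^+-F^+$ at $x+1$ therefore lies between its old values at $x+1$ and at $x$. Both are nonnegative. The other inequality follows from~\eqref{EqFree}.

\emph{Invariant (II) persists.} Note that $U^+-V^+$ is the number of free unseated items above the threshold, minus the number of seated hosts above it. Suppose that a seated host of tier $>\ell$ is above $x+1$ at time $t+1$. It was above $x$ at time $t$.
\begin{itemize}
\item If class $x$ contained a seated host, then by~\eqref{EqPure} it contained no free unseated item. The new value of $U^+-V^+$ at $x+1$ is then at least the old value at $x$, which is at least $K^+$ by (II).
\item Otherwise, our host was already above $x+1$ at time $t$. The new value at $x+1$ is then at least the old value at $x+1$, which is at least $K^+$ by (II).
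\end{itemize}
The argument for lower errors is symmetric.

\emph{Invariant (I) persists.} If no seated host is an upper error, then $E_B^+\le F^+\le E_A^+$, so $\sigma^+\ge0$. Likewise, $\sigma^-\ge0$ if no seated host is a lower error. Suppose that some seated host is an upper error. Then $(\mathrm C^+)$ holds by (II), and $(\mathrm C^-)$ fails by~\eqref{EqExclusive}. By (II) again, no seated host is a lower error, so $\sigma^-\ge0$. Now~\eqref{EqTransfer} gives $\sigma^+\ge0$. The remaining case is symmetric.

\paragraph{Conclusion.}
After Step~2 at time $N$, all B-items are seated and all A-items are retired. The tables have equally many items above $x$, so the inequality $\sigma^+\ge0$ is the assertion of the lemma. \qed

\subsection{Proof of Corollary~\ref{CorBayes}}

Under an exchangeable prior, the labeling is uniform given the sorted scores. Part (a) follows by conditioning on them.

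For part (b), take a large integer $r$. Apply Theorem~\ref{ThmMain}(a) to coins with biases $\frac12+\tau_i/(2\sqrt r)$, with the schedule $(rc_j)$ and the same function $\psi$. A block of $r$ trials with $Y$ wins gives the statistic $(2Y-r)/\sqrt r$. Add to it independent noise that is uniform on $(-1/\sqrt r,1/\sqrt r)$. By the local limit theorem, the result converges in total variation to $N(\tau_i,1)$ as $r\to\infty$. Feeding these variables to the Gaussian competitor gives a coin procedure that obeys $(rc_j)$, and its risk converges to that of the competitor. Boundary counting with schedule $(rc_j)$ orders the items by partial sums of the block statistics. These converge jointly in law to Gaussian partial sums, which almost surely have no ties at positive times. Its risk therefore converges to that of the Gaussian version of $\B_c$. \qed

\subsection{Proof of Theorem~\ref{ThmPairs}}

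We simulate each comparison requested by $\A$ using trials, and then apply Theorem~\ref{ThmMain}.

\begin{lemma}
\label{LemFactory}
There is $\theta=\theta(\Phi,B)>0$ such that the following holds for all $n$ and all $w\in[-B,B]^n$. There is a randomized routine, depending on $w$ only through its multiset of entries, that uses trials of two items $i,j$ under $M^w$ and returns a $\mathrm{Bernoulli}(M^w_{ij})$ variable. Its number $W$ of trials satisfies $\E e^{\theta W}\le2$.
\end{lemma}

The lemma is proved at the end of this subsection. Its bound holds for each call conditionally on the past. So any adaptively selected collection of at most $m$ calls uses more than $z$ trials in total with probability at most $2^me^{-\theta z}$, under every labeling.

\subsubsection{Proof of part (a)}

Let $\bar\psi$ be the expected loss of a uniformly random tiering. It is the same under every labeling. Let $\A'$ simulate $\A$, except that it stops and returns a uniformly random tiering if it is about to exceed $T'$ trials. Theorem~\ref{ThmMain}(b) gives
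\[
\Risk(\Harm_{T'};M)\le\Risk(\A';\tau)\le\Risk(\A;M^w)+2^Te^{-\theta T'}\bar\psi.
\]
Put $b=\Phi(-2B)<\frac12$. Every outcome of every comparison has probability at least $b$. Thus every run of $\A$ has at least $(2b)^T$ times the probability it would have if all comparisons were fair coins. With fair coins the output is independent of the random labeling, and has expected loss $\bar\psi$. Hence $\Risk(\A;M^w)\ge(2b)^T\bar\psi$. The claim follows once $\theta T'\ge T\log(1/b)+\log(1/\epsilon)$. \qed

\subsubsection{Proof of part (b)}

Trials of item $i$ occur only in the at most $D$ calls that involve $i$. The probability that some item needs more than $D'$ trials is thus at most $n2^De^{-\theta D'}$, which is at most $\epsilon$ for a suitable $C$. Stop the simulation just before this happens. The resulting procedure obeys the constant schedule $D'$, so Theorem~\ref{ThmMain}(a) applies. \qed

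\subsubsection{Proof of Lemma~\ref{LemFactory}}

We use the following result of Nacu and Peres~\cite[Theorem~2 and Proposition~21]{NP}.
\begin{quote}
If $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, then there is a procedure that tosses a coin of unknown bias $x\in I$ and returns a $\mathrm{Bernoulli}(f(x))$ variable. Its number of tosses has an exponential tail, uniformly in $x\in I$.
\end{quote}
We need constants that are also uniform in $n$ and $w$. To obtain them, we apply this result to only finitely many functions, using the conformal mapping and power series devices from its proof.

Uniform exponential tails are preserved by composition. Indeed, suppose that a procedure makes $m$ calls, where $m$ is random, and that each call has cost $W$ with $\E e^{\eta W}\le2$ given the past. Then the total cost exceeds $z$ with probability at most $\Prob(m>\eta z)+(2/e)^{\eta z}$.

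Put $g(z)=\frac1n\sum_j\Phi(z-w_j)$, so that $\tau_i=g(w_i)$. Choose $r\in(0,1)$ and $\gamma>0$, depending only on $(\Phi,B)$, such that $\Phi$ is holomorphic with $\operatorname{Re}\Phi'\ge\gamma$ on $\{|\operatorname{Re}z|<2B+2,\ |\operatorname{Im}z|<r\}$. Then $\operatorname{Re}g'\ge\gamma$ on the convex set $\{|\operatorname{Re}z|<B+2,\ |\operatorname{Im}z|<r\}$. On this set $|g(z)-g(z')|\ge\gamma|z-z'|$. So $g$ has a holomorphic inverse $G$ on its image, with $|G|\le B+3$. By Rouch\'e's theorem, the image contains the open disc of radius $\rho=\gamma r/2$ around each point of $g([-B-1,B+1])$.

Since $g'\ge\gamma$, there is a closed interval $I$ with endpoints in $\gamma\mathbb Z$ such that
\[
g([-B,B])\subseteq I\subseteq g([-B-1,B+1])\subset(0,1).
\]
Only finitely many intervals $I$ can occur as $n$ and $w$ vary. For each one, let $\varphi_I$ be the conformal map from the open $\rho$-neighborhood of $I$ in $\mathbb C$ onto the unit disc that sends the midpoint of $I$ to $0$ with positive derivative. By symmetry, $\varphi_I$ is real on $I$. Choose $\zeta<1$ such that $|\varphi_I|<\zeta$ on $I$ for all these intervals. Expanding $G\circ\varphi_I^{-1}$ and using Cauchy's estimate, we obtain
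\[
G(x)=\sum_{m\ge0}\alpha_m\varphi_I(x)^m\quad(x\in I),\qquad\text{with }\alpha_m\text{ real and }|\alpha_m|\le B+3.
\]

The Nacu--Peres result, applied to $(1+\varphi_I/\zeta)/2$, turns trials of item $i$ into a random sign with mean $\varphi_I(\tau_i)/\zeta$. Draw $m\ge0$ with probability $(1-\zeta)\zeta^m$. Multiply $m$ independent such signs and one auxiliary sign with mean $\alpha_m/(B+3)$. The product $\xi_i$ has mean
\[
\frac{1-\zeta}{B+3}\,G(\tau_i)=\frac{w_i}{R},\qquad\text{where }R=\frac{B+3}{1-\zeta}.
\]
Now return $\xi_i$ or $-\xi_j$ with equal probabilities. The result is $+1$ with probability $y=\frac12+(w_i-w_j)/(4R)$. This lies in the fixed interval $[\frac12-\frac B{2R},\frac12+\frac B{2R}]\subset(0,1)$. A last application of the Nacu--Peres result, to the fixed function $y\mapsto\Phi(4Ry-2R)$, gives a coin with bias $\Phi(w_i-w_j)$.

The tail bounds at every stage depend only on $(\Phi,B)$, so the same is true of the total cost. A sufficiently small $\theta$ then gives $\E e^{\theta W}\le2$. \qed

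\subsection{Proof of Corollary~\ref{CorFree}}

It suffices to find a BTL matrix $M^w$ with the same scores as $M$ and with $\max_iw_i-\min_iw_i$ bounded in terms of $\beta$. We can then center $w$ and apply Theorem~\ref{ThmPairs}(a), because every relabeling of $M^w$ belongs to the class that defines $\Risk_T^*(\tau)$. The existence of a BTL matrix with given scores is classical~\cite{Zer}. We include the argument along with the bound that we need.

Let $\Phi$ be the logistic link. Each term of
\[
\sum_{i<j}\Big[\log(1+e^{w_i-w_j})-M_{ij}(w_i-w_j)\Big]
\]
is at least $\beta|w_i-w_j|$. The sum depends only on the differences, so it attains its minimum. At a minimizer its gradient vanishes, which says that $M^w$ and $M$ have the same scores.

Let $r=\log(2/\beta)$. For $x\in[\min_iw_i,\max_iw_i)$, put $S=\{i:w_i>x\}$. Summing the score equalities over $j\notin S$ gives
\[
\sum_{i\in S,\,j\notin S}\Phi(w_j-w_i)=\sum_{i\in S,\,j\notin S}M_{ji}\ge\beta|S|(n-|S|).
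\]
Every term on the left is at most $\frac12$, and is at most $\beta/2$ if $w_i-w_j\ge r$. So at least a fraction $\beta$ of these pairs have $w_i-w_j<r$, and both parameters of such a pair lie in $(x-r,x+r)$. Either $S$ or its complement has at least $n/2$ members. The interval $(x-r,x+r)$ therefore contains at least $\beta n/2$ parameters. Taking points $x$ spaced $2r$ apart gives disjoint intervals, of which there can be at most $2/\beta$. Hence $\max_iw_i-\min_iw_i\le4r/\beta$. \qed

\subsection{Proof of Theorem~\ref{ThmLower}}

Reversing the tiers and the signs of the parameters if necessary, we may assume by~\eqref{EqLambda} that $\sum_{a\ge2}H_{n_a}\ge\Lambda/4$. Keeping either the even or the odd indices gives a set $\mathcal G\subseteq\{2,\dots,L\}$ with no two consecutive elements and with $\sum_{a\in\mathcal G}H_{n_a}\ge\Lambda/8$. We may also assume that $\A_T$ begins by relabeling the items at random, so that its expected loss under each labeling equals its risk.

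\paragraph{The instances.}
Put $\delta_j=(n+1)^{j-n}/n$. Define $w_1>\dots>w_n$ recursively, starting from $w_1=0$. If seat $p\ge2$ is in a tier outside $\mathcal G$, let $w_p=w_{p-1}-1/n$. If $a\in\mathcal G$, let $w_{k_{a-1}+j}=w_{k_{a-1}}-\delta_j$ for $j\in[n_a]$.

Fix $a\in\mathcal G$ and $j\in[n_a]$, and write $k=k_{a-1}$ and $\delta=\delta_j$. Obtain $w'$ from $w$ by raising $w_{k+j}$ to $w_k+\delta$. Under $w'$, the best $k$ items are $[k-1]\cup\{k+j\}$. Recall that $(n+1)\delta=\delta_{j+1}\le1/n$ and that $a-1,a+1\notin\mathcal G$. It follows that every item outside the group $\{k,\dots,k+j\}$ differs in parameter by at least $n\delta$ from every item inside it. All parameters lie in an interval of length one, and the logistic link has derivative at least $1/6$ on $[-1,1]$. So score differences are at least one sixth of parameter differences.

\paragraph{A competitor for $w'$.}
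Give each item $\lfloor T/(2n)\rfloor$ trials and sort by wins. Then give the items in positions $k,\dots,k+j$ another $\lfloor T/(2j+2)\rfloor$ trials each, and reorder them by these new wins. By Hoeffding's inequality, the risk for the loss $\psi_{a-1}$ under $w'$ is at most
\[
n^2\exp\Big(-\Big\lfloor\frac T{2n}\Big\rfloor\frac{n^2\delta^2}{36}\Big)+n\exp\Big(-\Big\lfloor\frac T{2j+2}\Big\rfloor\frac{\delta^2}{36}\Big)\le\exp\Big(-\frac{\delta^2T}{144j}+o(T)\Big)
\]
as $T\to\infty$ with $n$ fixed.

\paragraph{Change of measure.}
Let $\mathcal E$ be the event that $\A_T$ places the items $1,\dots,k$ in the first $a-1$ tiers. This event is a failure under $w'$, so the hypothesis gives
\[
\Prob_{w'}(\mathcal E)\le\exp\Big(-\frac{\delta^2T}{144j}+o(T)\Big).
\]
Under $w$, the risk of plain counting tends to zero, so the hypothesis also gives $\Prob_w(\mathcal E)\to1$.

Let $N_i$ be the number of comparisons of $\A_T$ that involve item $i$. A comparison involving item $k+j$ has Kullback--Leibler divergence at most $(2\delta)^2/8$ between the two models, because $\log(1+e^x)$ has second derivative at most $\frac14$. All other comparisons have divergence zero. The chain rule and the data processing inequality give
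\[
\frac{\delta^2}{2}\,\E_wN_{k+j}\ge\Prob_w(\mathcal E)\log\frac1{\Prob_{w'}(\mathcal E)}-\log2.
\]
Hence $\liminf_{T\to\infty}\E_wN_{k+j}/T\ge1/(72j)$. The base instance $w$ is the same for all $a$ and $j$, and $\sum_iN_i\le2\kappa T$. Summing over $a\in\mathcal G$ and $j\in[n_a]$ gives $2\kappa\ge\Lambda/576$. \qed

\section{Discussion}
\label{SecDiscussion}

For a fixed budget, the choice of a monotone requirement need not affect how comparisons are collected or used. Counting wins on a harmonic timetable serves all such requirements at once, and it pays the smallest possible order of overhead for doing so. The theorems do not give a closed formula for the optimal risk. They place it between the risks of one explicit rule at two budgets: the best risk with $T$ trials is at least that of $\Harm_T$ and at most that of $\Harm_{\lfloor T/\Lambda\rfloor}$. For given scores, both can be estimated by simulation.

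Several questions remain. The constant in Theorem~\ref{ThmPairs} is not explicit, and it must grow as the comparison probabilities approach $0$ and $1$. Covering that regime would require a rule that also chooses its opponents. Our competitors have a hard budget and need not certify their answers, so the results do not determine the cost of stopping with a guarantee for a general allowed family. Finally, the partial orders treated here are those given by tiers. It would be useful to know the right timetable when the seats form an arbitrary partially ordered set.

\end{document}
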